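# The price of positive definiteness in covariance matrix estimation with compositional data and hub taxa

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microbiome studies record relative abundances, and the covariance matrix of the latent log-abundances is usually estimated by assuming that all of its rows are sparse. An estimate can then be made positive definite at little cost. In this article, we ask what positive definiteness costs when sparsity may fail for $c\ge1$ unknown hub taxa out of $p$. We assume Gaussian log-abundances with bounded variances. The covariance matrix of the other taxa has spectral norm at most one and at most $d\ge4$ nonzero off-diagonal entries per row, and we measure error in spectral norm on those taxa. If $c+d$ is at most a small multiple of $p$, the direct estimator of Molstad, Ekvall and Suder, with its constraint removed, has error $O(d\sqrt{\log(p)/n})$ once $n\ge c\log p$. In contrast, every positive semidefinite estimator has a worst-case error that no sample size removes, even with one hub. Let $\ell=\log(p/c)/\log(d-1)$. When $\ell\to\infty$ and $n\gg(c+d)^2\ell^4\log p$, the minimax error of positive semidefinite estimators is $\{1+o(1)\}\pi^2/(16\ell^2)$. If also $c=p^{o(1)}$, a sparse, positive definite, polynomial-time estimator attains this error.

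## 1 Introduction

Sequencing a microbial community reveals the proportions of its taxa but not their abundances. If $W\in(0,\infty)^p$ is the latent vector of abundances, or basis, one observes $n$ independent copies of the composition $X=W/\sum_jW_j$. The parameter of interest is the basis covariance matrix $\Omega^*=\mathrm{Cov}(\log W)$.

For a symmetric matrix $\Omega$, define
$$\Theta(\Omega)_{jk}=\Omega_{jj}+\Omega_{kk}-2\Omega_{jk}.$$
The variation matrix $\Theta(\Omega^*)$ has entries $\mathrm{Var}\{\log(X_j/X_k)\}$, so it can be estimated by the matrix $\widehat\Theta$ of sample variances of log-ratios (Aitchison, 1982). Molstad, Ekvall and Suder (2024) proposed the direct estimator
$$\operatorname*{arg\,min}_{\Omega=\Omega^\top}\ \Big\{\|\widehat\Theta-\Theta(\Omega)\|_F^2+\lambda\sum_{j\ne k}|\Omega_{jk}|\Big\}\tag{1}$$
under the additional constraint $\Omega\succeq\epsilon I$. This constraint is one of the main features of their method. We call a solution of (1) without it an *unconstrained direct estimator*.

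The constraint appears harmless. If an estimate is within $r$ of a covariance matrix in spectral norm, adding at most $rI$ makes it positive semidefinite and leaves an error of at most $2r$. This argument, however, needs the whole matrix to be estimated well. Existing theory secures this by assuming that every row of $\Omega^*$ is sparse. A single taxon associated with much of the community, as a keystone taxon may be (Berry and Widder, 2014), violates the assumption. We call such a taxon a *hub* and the others *regular*. The row of a hub is in general not identified, but the covariances among the regular taxa are. Can they still be estimated by a positive definite matrix when we do not know which taxa are hubs?

In this article, we show that they can be estimated in this way only up to an error floor, and we find its asymptotic value. Consider the Gaussian model of Section 5 with one hub. Suppose the regular block has spectral norm at most one and at most $d\ge4$ nonzero off-diagonal entries per row, with $d$ fixed. If $p\to\infty$ and $n/\log^5p\to\infty$, the minimax spectral norm error of positive semidefinite estimators on that block is
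$$\{1+o(1)\}\left\{\frac{\pi\log(d-1)}{4\log p}\right\}^2 .\tag{2}$$
The leading term does not depend on $n$. In the same model, the unconstrained direct estimator has error $O(\sqrt{\log(p)/n})$. We also treat growing degrees and growing numbers of hubs, and we give an algorithm that attains (2).

## 2 Methodology

### 2.1 Basis covariance matrix estimation with hubs

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for a vector of ones, and $M_K$ for the principal submatrix of $M$ on $K\subseteq[p]=\{1,\dots,p\}$. A symmetric matrix is *$d$-sparse* if each row has at most $d$ nonzero off-diagonal entries. These entries are the edges of its *graph*. The matrix is *conditionally* positive (semi)definite if it is positive (semi)definite on the vectors orthogonal to $\mathbf 1$.

Let $K$ be the unknown set of regular taxa, with $|K|\ge p-c$. We require $\Omega^*_K$ to be $d$-sparse and impose no sparsity on entries involving a hub. An estimator returns a $p\times p$ matrix $\widehat\Omega$, and its error is
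$$\|\widehat\Omega_K-\Omega^*_K\| .$$
Thus, nothing is charged for the rows and columns of the hubs.

### 2.2 Positive definiteness

The difficulty comes from the fact that a valid variation matrix requires only conditional positive definiteness.

**Proposition 1.** *Suppose $M$ is conditionally positive definite and $M_K\succ0$. Then there is an $\Omega^*\succ0$ with $\Omega^*_K=M_K$ and $\Theta(\Omega^*)=\Theta(M)$.*

For an example with $p=39$, take three centers with twelve leaves each. Let $M$ have unit diagonal, entries $-2/3$ between centers, entries $-3/20$ between a center and its own leaves, and zeros elsewhere. This matrix is conditionally positive definite, and it becomes positive definite when any one center is deleted (Appendix A.1).

Proposition 1 therefore gives three centered Gaussian models with the same distribution of $X$. In each model, one center is a hub and the other two have correlation $-2/3$. The matrix $M$ is exactly right about the regular taxa in all three models. But the three correlations among the centers in a positive definite estimate sum to at least $-3/2$, so one of them is at least $-1/2$. Hence, for every $n$, one of the models makes the estimate miss a correlation between regular taxa by at least $1/6$ with probability at least $1/3$.

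Both the hub and the unobserved total are needed. Without hubs, the argument in Section 1 applies. If $W$ is observed, its log-scale sample covariance matrix is positive semidefinite and consistent for fixed $p$.

### 2.3 Existing estimators

The closest work is that of Molstad et al. (2024), whose Frobenius norm bounds assume that every row has $o(p)$ nonzero entries. Our results concern the failure of that assumption and do not conflict with theirs. For matrices with at most $s=o(p)$ nonzero entries in every row, Cao, Lin and Li (2019) obtain the spectral norm rate $s\{\sqrt{\log(p)/n}+s/p\}$ by thresholding. Fang et al. (2015) restore positive definiteness after fitting. Work on robustness for compositions includes heavy tails (He et al., 2021) and contaminated cells (Templ, 2026). We know of no earlier lower bound specific to positive semidefinite estimators of a basis covariance matrix.

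For fully observed data, Rothman (2012) and Xue, Ma and Zou (2012) construct sparse positive definite estimators. Choi et al. (2019) show that a support-preserving repair costs at most a factor of two in spectral norm. Blekherman et al. (2022) study how far a matrix with positive semidefinite principal submatrices can be from the positive semidefinite cone. Our extremal problem is of that kind, but its answer is determined by sparsity and conditional positivity.

Several of our tools are borrowed. The link between $L_1$ penalties and Huber's score is standard (She and Owen, 2011). Deleting suspects along an extreme eigenvector is inspired by filtering in robust statistics (Diakonikolas et al., 2019). Our upper bounds use a discrete form of the IMS localization formula (Cycon et al., 1987). Our lower bound uses radial functions on trees, as do proofs of the Alon–Boppana bound (Nilli, 1991).

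## 3 Computation

Adding a multiple of the identity to the unconstrained estimate is not enough for our bounds, because the estimated rows of the hubs are uncontrolled. We first remove taxa that the data show to be hubs. If $u^\top\mathbf 1=0$, then $u^\top\Omega^*u$ is the variance of the observable contrast $u^\top\log X$. A clearly negative fitted value of this variance is therefore a detectable error, and held-out residuals reveal a taxon responsible for it.

**Algorithm 1.** The inputs are $c$, $d$, a noise level $\delta>0$, and $\epsilon\in(0,1]$. Set $\eta=400(c+d)\delta$.

1. Split the sample into halves, with sample variation matrices $\widehat\Theta$ and $\widehat\Theta'$. Let $A$ solve (1) on the first half with $\lambda=80\delta$. Set $E=\{\Theta(A)-\widehat\Theta'\}/2$.
2. Let $J$ be the set of rows of $A$ with at most $c+d$ nonzero off-diagonal entries.
3. While some unit vector $u\perp\mathbf 1$ has $u^\top A_Ju<-\eta$:
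   - 3.1. Choose such a $u$ minimizing $u^\top A_Ju$, by a rule depending only on $A_J$, and set $g=E_Ju$.
   - 3.2. Delete from $J$ an index maximizing $|g_j-\mathrm{median}(g)|$.
4. Return the block diagonal matrix equal to $A_J+\{\epsilon-\lambda_{\min}(A_J)\}_+I$ on $J$ and to the identity elsewhere.

The output is $(c+d)$-sparse and has smallest eigenvalue at least $\epsilon$. It requires one $L_1$-penalized least squares fit and $O(p)$ eigenvalue computations.

## 4 Practical considerations

The inputs $c$ and $d$ need only be upper bounds. Our theory takes
$$\delta=B\sqrt{\log(p)/n},$$
where $B$ is the absolute constant fixed in Appendix A.2. The numerical constants were chosen to simplify the proofs and are not tuning recommendations.

When the goal is to report associations, our results support reporting the unconstrained estimate. Algorithm 1 is meant for uses that require a positive definite matrix on all $p$ taxa.

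## 5 Statistical properties

### 5.1 Error of the unconstrained estimator

We use the following assumptions.

**A1.** (Gaussian log-abundances). The data come from $n$ independent copies of $W$, where $\log W\sim N_p(\nu,\Omega^*)$, $\Omega^*\succ0$, and $\max_j\Omega^*_{jj}\le2$.

**A2.** (Sparsity outside the hubs). The set $K$ has $|K|\ge p-c$, and $\Omega^*_K$ is $d$-sparse with $\Omega^*_K\preceq I$.

**A3.** (Dimensions). We have $c\ge1$, $d\ge4$, $p\ge16(c+d+1)$, and $n\ge c\log p$.

All proofs are in the Appendix.

**Theorem 5.1.** *Suppose A1–A3 hold and $\lambda=80\delta$. With probability at least $1-p^{-3}$, every unconstrained direct estimator $\widetilde\Omega$ satisfies*
$$\|\widetilde\Omega_K-\Omega^*_K\|\le20(d+1)\delta,$$
*and $\widetilde\Omega_{jk}=0$ whenever $j,k\in K$ and $\Omega^*_{jk}=0$.*

The bound has no term involving $c$ and no identification error. The proof uses no property of the hubs other than their number.

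### 5.2 Minimax error of positive definite estimators

Let $\mathcal R_+$ be the infimum of all $r$ for which some estimator with positive semidefinite values satisfies
$$P(\|\widehat\Omega_K-\Omega^*_K\|\le r)\ge3/4$$
for every $(\nu,\Omega^*,K)$ allowed by A1 and A2. Write
$$D=d-1,\qquad q=c+d,\qquad \ell=\frac{\log(p/c)}{\log D}.$$

**Theorem 5.2.** *There are absolute constants $b_1,b_2>0$ such that, if $c\ge1$, $d\ge4$ and $p\ge16c$, then for every $n$,*
$$\mathcal R_+\ \ge\ \max\left\{\frac{b_1}{(1+\ell)^2},\ \Big(1-\frac{b_2}{\sqrt\ell}\Big)\frac{\pi^2}{16\ell^2}\right\}.$$

In particular, no positive semidefinite estimator is uniformly consistent for fixed $p$. If $d\ge p^\alpha$ or $c\ge\alpha p$ for a fixed $\alpha>0$, the error also stays bounded away from zero as $p\to\infty$.

The theorem covers the constrained direct estimator under any tuning rule. It also covers its multiple-population version, since samples from identical populations form one larger sample.

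The next result gives the matching upper bounds.

**Theorem 5.3.** *Suppose A1–A3 hold, let $\eta=400q\delta$, and let $R\ge1$ be an integer.*

*(i) If $8cqD^R\le p$, then with probability at least $1-p^{-2}$ the output of Algorithm 1 vanishes wherever $\Omega^*_K$ does, and*
$$\|\widehat\Omega_K-\Omega^*_K\|\le\sin^2\frac{\pi}{4R}+\frac{2cqD^R}{p}+4\eta+\epsilon.$$

*(ii) If $\eta\le1/2$, there is a positive semidefinite estimator such that, with probability at least $1-p^{-2}$,*
$$\|\widehat\Omega_K-\Omega^*_K\|\le\sin^2\frac{\pi}{4R}+\frac{34}{R^3}+101\,dR^3\sqrt{\frac{cD^R}{p}}+3\eta.$$

Together, these bounds give our main result.

**Theorem 5.4.** *Consider a sequence of problems with $c\ge1$, $d\ge4$, $\ell\to\infty$, and $n/(q^2\ell^4\log p)\to\infty$. Then*
$$\mathcal R_+=\{1+o(1)\}\left\{\frac{\pi\log(d-1)}{4\log(p/c)}\right\}^2,$$
*whereas the error bound of Theorem 5.1 is $o(\mathcal R_+)$. If also $\log c=o(\log p)$, Algorithm 1 with $\epsilon=o(\ell^{-2})$ has error at most $\{1+o(1)\}\mathcal R_+$ with probability tending to one, uniformly under A1 and A2.*

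The constant has a simple interpretation. Starting from the hubs, a graph of degree $d$ needs about $\ell$ steps to reach a constant fraction of the taxa. Positivity of the regular block controls vectors that vanish at the start of this range. Conditional positivity controls vectors that vanish at its end. Passing from one kind of vector to the other in $\ell$ steps costs about $\sin^2\{\pi/(4\ell)\}$. This is asymptotically the lowest eigenvalue of a path with one fixed end, scaled to have spectrum in $[0,1]$.

## 6 Discussion

Once a hub may be present, a compositional distribution can admit several sparse explanations. They can agree wherever they overlap and still fit into no single covariance matrix. In our model, an unconstrained estimate can be accurate for all of them at once, and a positive definite estimate cannot.

These are worst-case results. When $\ell$ is bounded, the least favorable regular blocks have eigenvalues bounded away from zero. When $\ell\to\infty$ they are nearly singular, so Theorem 5.4 does not describe classes with a fixed lower eigenvalue bound. We have not shown that its sample size condition is necessary, and the estimator in Theorem 5.3(ii) searches over subsets. Whether the constrained direct estimator itself attains the floor remains open.

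## Appendix: Proofs

### A.1 Proposition 1 and the example

Let $\tau=1/(\mathbf 1^\top M_K^{-1}\mathbf 1)$ and $w=\tau M_K^{-1}\mathbf 1$, extended by zero outside $K$. Then $\mathbf 1^\top w=1$ and $w^\top Mw=\tau$. Define
$$\Omega^*=(I-\mathbf 1w^\top)M(I-w\mathbf 1^\top)+\tau\mathbf 1\mathbf 1^\top .$$
This matrix is positive definite because $(I-w\mathbf 1^\top)x\perp\mathbf 1$ for every $x$. It equals $M+a\mathbf 1^\top+\mathbf 1a^\top$ with $a=\tau\mathbf 1-Mw$. Hence $\Theta(\Omega^*)=\Theta(M)$, and $\Omega^*_K=M_K$ because $a$ vanishes on $K$. ∎

In the example, vectors that vanish on the centers and sum to zero over each set of leaves are eigenvectors with eigenvalue one. A vector orthogonal to these has a value $x_i$ at center $i$ and a common value $y_i$ on its leaves. Its quadratic form is
$$\sum_{i=1}^3\Big(\tfrac53x_i^2-\tfrac{18}5x_iy_i+12y_i^2\Big)-\tfrac23\Big(\sum_ix_i\Big)^2 .$$
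The deviations from the means $\bar x,\bar y$ contribute a positive definite form. Orthogonality to $\mathbf 1$ means $\bar x=-12\bar y$, and the means then contribute $21.6\,\bar y^2$. After one center is deleted, the Schur complement on the other two has diagonal $0.73$ and off-diagonal $-2/3$, so it is positive definite.

### A.2 Proof of Theorem 5.1

Consider two jointly normal variables with variances at most two, and their sample covariance from at least $n/3$ observations. By polarization and chi-square tail bounds (Laurent and Massart, 2000, Lemma 1), there is an absolute constant $B$ such that
$$P\big(|\widehat{\mathrm{cov}}-\mathrm{cov}|>B\sqrt{x/n}\big)\le e^{-5x},\qquad1\le x\le n.\tag{3}$$
Let $S$ be the sample covariance matrix of the latent log-abundances, so that $\widehat\Theta=\Theta(S)$. By (3), all entries of $S-\Omega^*$ are at most $\delta$ in absolute value with probability at least $1-p^{-3}$. The theorem then follows from the next lemma, since the spectral norm of a symmetric matrix is at most its largest absolute row sum.

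**Lemma 1.** *Suppose A2 and A3 hold and $|S_{jk}-\Omega^*_{jk}|\le\delta$ for $j,k\in K$. Let $A$ solve (1) with $\lambda=80\delta$. Then $A_K$ vanishes wherever $\Omega^*_K$ does, and all entries of $A_K-\Omega^*_K$ and of $\Theta(A)-\widehat\Theta$ are at most $20\delta$ in absolute value.*

*Proof.* Let $t=10\delta$ and $\psi(x)=\max\{-t,\min(x,t)\}$. With $a_j=(\Omega_{jj}-S_{jj})/2$, the objective is
$$\sum_{j\ne k}\big\{4(\Omega_{jk}-S_{jk}-a_j-a_k)^2+8t|\Omega_{jk}|\big\}.$$
At a minimizer, write $z_{jk}=S_{jk}+a_j+a_k$. Optimality gives
$$A_{jk}=z_{jk}-\psi(z_{jk})\quad(j\ne k),\qquad\sum_{k\ne j}\psi(z_{jk})=0 .$$
The first identity bounds the entries of $\Theta(A)-\widehat\Theta$ by $2t$.

For $j\in K$, compare the second sum with $\sum_{k\in K}\psi(a_j+a_k)$. The hubs and the term $k=j$ change it by at most $(c+1)t$. The nonzero off-diagonal entries of $\Omega^*_K$ change it by at most $2dt$, and every other term changes it by at most $\delta$. Since $|K|\ge8(2d+c+1)$,
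$$\Big|\frac1{|K|}\sum_{k\in K}\psi(a_j+a_k)\Big|\le\rho t,\qquad\rho=0.225.\tag{4}$$

Let $a_+$ and $a_-$ be the largest and smallest $a_j$ on $K$. Condition (4) is unchanged by $a\mapsto-a$, so in bounding $\max_K|a_j|$ we may assume $a_++a_-\ge0$. Applying (4) at the maximum gives $a_++a_-\le\rho t$.

For $x,y\ge0$ we have $\psi(x-y)\le2\psi(x)-\psi(y)$. This is clear if $x\ge t$, and follows from the Lipschitz property otherwise. Take $x=a_++a_k$ and $y=a_+-a_-$, average over $k\in K$, and use (4) at both extremes. This gives $\psi(a_+-a_-)\le3\rho t<t$, so $a_+-a_-\le3\rho t$.

Therefore $\max_K|a_j|=a_+\le2\rho t=0.45t$, and $|z_{jk}-\Omega^*_{jk}|\le t$ for all $j,k\in K$. The remaining claims follow from the first identity and $A_{jj}=z_{jj}$. ∎

### A.3 Proof of Theorem 5.2

**The graph.** Set
$$R=2+\Big\lfloor\log_D\frac p{16c}\Big\rfloor,\qquad s=\Big\lfloor\frac{p}{16cD^{R-2}}\Big\rfloor .$$
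Then $1\le s<D$ and $|R-\ell|\le2$. Take $4c$ rooted trees with levels $0,\dots,R$. Each root has one child, each vertex at level one has $s$ children, and each later non-leaf has $D$ children. The total level sizes are $N_0=N_1=4c$ and $N_i=4csD^{i-2}$ for $i\ge2$. Thus $p/8<N_R\le p/4$, and there are at most $8c+3N_R/2<p$ vertices.

Join the roots by a cubic graph whose Laplacian has second smallest eigenvalue at least $3\gamma$, where $\gamma>0$ is an absolute constant. Such graphs exist on $4c$ vertices for every $c$. For large $c$, a random cubic graph has second adjacency eigenvalue at most $2\sqrt2+0.1$ with high probability (Friedman, 2008). For the finitely many other $c$, any connected cubic graph suffices. The resulting graph has maximum degree at most $d$.

**The matrix.** For a vector $x$ on this graph, write $x_j=f_j/\sqrt{N_i}$ at level $i$. Choose a leaf uniformly at random, and let $F_i$ be the value of $f$ at its ancestor at level $i$. Then
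$$\|x\|^2=\sum_i\mathbb EF_i^2,\qquad\mathbf 1^\top x=\sum_i\sqrt{N_i}\,\mathbb EF_i .$$
Define a $d$-sparse symmetric matrix $L$ by
$$4x^\top Lx=\sum_{i=1}^R\mathbb E(F_i-F_{i-1})^2+\frac1{3N_0}\sum_{\{j,k\}}(f_j-f_k)^2,\tag{5}$$
where the last sum is over edges between roots. The last term lies between $\gamma\,\mathrm{Var}(F_0)$ and $2\mathbb EF_0^2$. Using $(a-b)^2\le2a^2+2b^2$ in the first sum gives $0\preceq L\preceq I$. Set
$$m=\Big\lceil\sqrt R+\frac4\gamma\Big\rceil,\qquad\sigma=\sin^2\frac{\pi}{4(R+m)+2},\qquad\mu=\frac{\sigma}{1+35/m}.$$
Let $M=(L-\mu I)\oplus I$, where the identity acts on the unused taxa.

For all real $g_0,\dots,g_R$,
$$\sum_{i=1}^R(g_i-g_{i-1})^2+\frac{g_0^2}m\ \ge\ 4\sigma\sum_{i=0}^Rg_i^2.\tag{6}$$
To see this, extend $g$ linearly to $g_{-m}=0$. The left side is then the Laplacian form of a path with one fixed end and $R+m$ free vertices, whose smallest eigenvalue is $4\sigma$. By reflection, (6) also holds with $g_R^2/m$ in place of $g_0^2/m$.

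**Deleting $c$ roots makes $M$ positive definite.** If $f$ vanishes on $c$ of the $4c$ roots, the Cauchy–Schwarz inequality gives $\mathrm{Var}(F_0)\ge\mathbb EF_0^2/4$. The last term of (5) is then at least $\mathbb EF_0^2/m$. Applying (6) to $(F_i)$ and taking expectations gives $x^\top Lx\ge\sigma\|x\|^2$, and $\sigma>\mu$.

**$M$ is conditionally positive definite.** Let $g_i=\mathbb EF_i$ and $G=\sum_i(g_i-g_{i-1})^2$. Applying (6) to $(F_i-g_i)$ gives
$$4x^\top Lx\ge G+4\sigma\sum_i\mathrm{Var}(F_i).\tag{7}$$
Let $\bar g=\sum_i\theta_ig_i$, where the weights $\theta_i\propto\sqrt{N_i}$ sum to one. Since $N_R>p/8$, we have $4(\mathbf 1^\top x)^2/p\ge\bar g^2/2$. Also $\theta_i\le2\cdot2^{-(R-i)/2}$ and $(g_R-g_i)^2\le(R-i)G$. By Jensen's inequality,
$$(g_R-\bar g)^2\le2G\sum_{k\ge0}k2^{-k/2}\le17G .$$
Hence $g_R^2\le34(G+\bar g^2/2)$, and the reflected form of (6) gives
$$(1+34/m)(G+\bar g^2/2)\ge4\sigma\sum_ig_i^2 .$$
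Combining this with (7), for $x\ne0$,
$$x^\top Lx+\frac{(\mathbf 1^\top x)^2}p\ge\frac{\sigma\|x\|^2}{1+34/m}>\mu\|x\|^2 .$$
If $(x,x')\perp\mathbf 1$, with $x'$ on the unused taxa, then $\|x'\|^2\ge(\mathbf 1^\top x)^2/p$. The claim follows.

**Three indistinguishable models.** Choose disjoint sets $C_1,C_2,C_3$ of $c$ roots each, and let $K_i=[p]\setminus C_i$. Proposition 1 gives matrices $\Omega^{(i)}\succ0$ with $\Omega^{(i)}_{K_i}=M_{K_i}$ and a common variation matrix. With $\nu=0$, they give the same distribution of $X$. Each satisfies A2.

To check A1, let $j\in C_i$, let $e_j$ be the coordinate vector, and let $w$ be the uniform probability vector on $K_i$. The quadratic forms of $\Omega^{(i)}$ and $M$ agree at $e_j-w$ and at $w$. Since $M\preceq I$ and $|K_i|\ge15$,
$$\big(\Omega^{(i)}_{jj}\big)^{1/2}\le\|e_j-w\|+\|w\|\le\sqrt{16/15}+\sqrt{1/15}<\sqrt2 .$$

**The bound.** Suppose a positive semidefinite estimator has error at most $r$ with probability at least $3/4$ in each model. The data have the same law in all three. Hence some realization of $\Delta=\widehat\Omega-M$ has $\|\Delta_{K_i}\|\le r$ for $i=1,2,3$.

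Let $v$ be the unit vector corresponding to a constant $f$. Then $v^\top Lv=0$, so $v^\top\Delta v\ge\mu$. Write $v=v_0+v_1+v_2+v_3$, where $v_i$ is the part on $C_i$ for $i\ge1$. Then $\|v_i\|^2=1/\{4(R+1)\}$ for $i\ge1$. Any two of the four parts are supported in a common $K_i$, so
$$\mu\le r\Big(\sum_{i=0}^3\|v_i\|\Big)^2\le r\Big(1+\frac3{2\sqrt{R+1}}\Big)^2 .$$
Both bounds follow, because $|R-\ell|\le2$ and $m=\sqrt R+O(1)$. ∎

### A.4 Two lemmas for the upper bounds

**Lemma 2.** *Under A1–A3, with probability at least $1-p^{-2}$, the matrix $A$ in Algorithm 1 satisfies the conclusions of Lemma 1 and the final set $J$ contains $K$.*

*Proof.* Let $S$ and $S'$ be the latent sample covariance matrices of the two halves. Except with probability $2p^{-3}$, both are entrywise within $\delta$ of $\Omega^*$.

There are at most $2^c$ sets $J\supseteq K$, and for each the vector $u$ in Step 3.1 depends only on the first half. Write $u_K$ for its restriction to $K$. Conditionally on the first half, apply (3) with $x=c\log p$. Except with probability $2^c(p+1)p^{-5c}\le p^{-3}$, all these vectors satisfy
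$$|u_K^\top(S'_K-\Omega^*_K)u_K|\le\sqrt c\,\delta,\qquad\|(S'_K-\Omega^*_K)u_K\|_\infty\le\sqrt c\,\delta .$$
We work on these events. By Lemma 1, Step 2 retains $K$. It remains to show that Step 3 deletes a hub whenever it runs with $J\supseteq K$.

Let $C=J\setminus K$, $\Delta=S'_K-A_K$, and $a'_j=(A_{jj}-S'_{jj})/2$. Then
$$E=S'-A+a'\mathbf 1^\top+\mathbf 1a'^\top .$$
The entries of $\widehat\Theta-\widehat\Theta'$ are at most $8\delta$ in absolute value. Lemma 1 therefore gives $|E_{jk}|\le14\delta$ for all $j,k$. It also gives
$$\max_{j\in K}|a'_j|\le11\delta,\qquad|u_K^\top\Delta u_K|\le21q\delta,\qquad\|\Delta u_K\|_\infty\le21\sqrt q\,\delta .$$
Since $u\perp\mathbf 1$, we have $|\mathbf 1^\top u_K|\le\|u_C\|_1\le\sqrt c$. Put $\kappa=\sum_{k\in K}a'_ku_k$. For $j\in K$,
$$|g_j-\kappa|=\Big|(\Delta u_K)_j+a'_j\mathbf 1^\top u_K+\sum_{k\in C}E_{jk}u_k\Big|\le46\sqrt q\,\delta.\tag{8}$$
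On the other hand, $S'\succeq0$ and $u\perp\mathbf 1$ give $u^\top E_Ju>\eta$. Expanding, and using $\mathbf 1^\top u_K=-\mathbf 1^\top u_C$,
$$400q\delta<u^\top E_Ju=u_K^\top\Delta u_K+2\sum_{j\in C}u_j(g_j-\kappa)-u_C^\top E_Cu_C .$$
The first and last terms total at most $35q\delta$. Hence some $j\in C$ has $|g_j-\kappa|>182\sqrt q\,\delta$.

Because $K$ is a strict majority of $J$, (8) places the median of $g$ within $46\sqrt q\,\delta$ of $\kappa$. Every regular taxon is thus within $92\sqrt q\,\delta$ of the median, while some hub is farther than $136\sqrt q\,\delta$. A hub is deleted. ∎

Given levels $h_j\in\{0,\dots,R\}$, define diagonal matrices $P$ and $Q$ by
$$P_{jj}=\cos\frac{\pi h_j}{2R},\qquad Q_{jj}=\sin\frac{\pi h_j}{2R}.$$
For any symmetric $N$,
$$(PNP+QNQ-N)_{jk}=N_{jk}\Big\{\cos\frac{\pi(h_j-h_k)}{2R}-1\Big\}.\tag{9}$$

**Lemma 3.** *If $0\preceq N\preceq\beta I$ and $|h_j-h_k|\le1$ whenever $N_{jk}\ne0$, then*
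$$\|PNP+QNQ-N\|\le\beta\sin^2\frac{\pi}{4R}.$$

*Proof.* Let $Z=\mathrm{diag}\{(-1)^{h_j}\}$. By (9), the matrix equals $-\sin^2\{\pi/(4R)\}(N-ZNZ)$. Both $N$ and $ZNZ$ lie between $0$ and $\beta I$. ∎

### A.5 Proof of Theorem 5.3

Let $M=A_J+\eta I$ and $\beta=1+2\eta$. By the stopping rule, $M$ is conditionally positive semidefinite. We work on the event of Lemma 2, where $K\subseteq J$, the matrix $M_K$ is $d$-sparse, and
$$0\preceq M_K\preceq\beta I,\qquad\|A_K-\Omega^*_K\|\le\eta,\qquad\|M_K-\Omega^*_K\|\le2\eta .$$
We use that a ball of radius $r$ in a graph of maximum degree $d\ge4$ has at most $2D^r$ vertices.

**Part (i).** Let $C=J\setminus K$, and let $V$ be the set of regular taxa adjacent to $C$ in the graph of $M$. Step 2 ensures $|V|\le cq$. Set $h_j=0$ on $C$. On $K$, set $h_j=\min\{R,\mathrm{dist}(j,V)\}$, with distance taken in the graph of $M_K$.

Let $T=\{j:h_j<R\}$ and $U=\{j\in K:\mathrm{dist}(j,V)>R\}$. Then
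$$|T|\le c+2cqD^{R-1}\le cqD^R,\qquad|U|\ge p-c-2cqD^R\ge p/2,$$
and $M$ vanishes on $T\times U$. Let $w$ be the uniform probability vector on $U$. For $x$ supported on $T$, conditional positivity applied to $x-(\mathbf 1^\top x)w$ gives
$$0\le x^\top Mx+(\mathbf 1^\top x)^2w^\top Mw\le x^\top Mx+\beta\frac{|T|}{|U|}\|x\|^2 .$$
Hence $PMP\succeq-(2\beta cqD^R/p)I$. Also $QMQ\succeq0$, because $Q$ vanishes on $C$.

By (9), the matrix $PMP+QMQ-M$ vanishes in the rows and columns of $C$. Lemma 3 bounds its block on $K$. Therefore
$$\lambda_{\min}(A_J)\ge-\eta-\beta\Big(\sin^2\frac\pi{4R}+\frac{2cqD^R}p\Big).$$
The bracket is at most $3/4$. Adding the shift in Step 4 to $\|A_K-\Omega^*_K\|\le\eta$ gives the stated bound. The claim about zeros follows from Lemma 1.

**Part (ii).** Here $\beta\le2$. After Step 3, search for a set $K'\subseteq J$ such that $|K'|\ge p-c$, the matrix $M_{K'}$ is $d$-sparse, and $0\preceq M_{K'}\preceq\beta I$. Return $I$ if there is none. On our event one exists, since $K$ qualifies.

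For each $j\in J\setminus K'$, mark the $d^2R^6$ indices $k\in K'$ with the largest $|M_{jk}|$, or all of $K'$ if it has fewer. Let $V$ be the marked set. Put $h_j=0$ on $J\setminus K'$ and $h_j=\min\{R,\mathrm{dist}(j,V)\}$ on $K'$, with distance taken in the graph of $M_{K'}$. Then $T=\{j:h_j<R\}$ has $|T|\le cd^2R^6D^R$.

With $w$ the uniform probability vector on $K'$, define
$$\Gamma=(I-\mathbf 1w^\top)M(I-w\mathbf 1^\top),\qquad\widehat\Omega_J=P\Gamma P+QMQ,$$
and extend $\widehat\Omega$ by the identity. Both summands are positive semidefinite.

We first show that unit vectors $x$ and $y$, supported on $K$ and $K'$ respectively, satisfy
$$|x^\top My|\le34.\tag{10}$$
Let $w_0$ be uniform on $K\cap K'$, and put $x_0=(\mathbf 1^\top x)w_0$ and $y_0=(\mathbf 1^\top y)w_0$. Both have norm at most two, since $|K\cap K'|\ge p/2$. Write
$$x^\top My=(x-x_0)^\top M(y-y_0)+x^\top My_0+x_0^\top M(y-y_0).$$
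The Cauchy–Schwarz inequality for the form $M$ on $\mathbf 1^\perp$ bounds the first term in absolute value by $9\beta$. The second involves only $M_K$ and is bounded by $2\beta$. The third involves only $M_{K'}$ and is bounded by $6\beta$. This proves (10).

Now decompose
$$\widehat\Omega_J-M=P(\Gamma-M)P+(PMP+QMQ-M).$$
For the first term, $\Gamma-M=-Mw\mathbf 1^\top-\mathbf 1w^\top M+(w^\top Mw)\mathbf 1\mathbf 1^\top$. By (10), $\|(Mw)_K\|\le34\sqrt{2/p}$, and $0\le w^\top Mw\le4/p$. Since $P$ is supported on $T$, the block of this term on $K$ has norm at most
$$68\sqrt{2|T|/p}+4|T|/p\le101\sqrt{|T|/p}.$$

For the second term, Lemma 3 bounds the block on $K\cap K'$ by $\beta\sin^2\{\pi/(4R)\}$. By (9), every other nonzero entry on $K$ joins some $j\in K\setminus K'$ to an unmarked $k\in K'$. By (10), row $j$ of $M$ restricted to $K'$ has norm at most $34$. Each such entry is therefore at most $34/(dR^3)$ in absolute value. There are at most $d$ of them in each row, because $M_K$ is $d$-sparse, so they contribute at most $34/R^3$.

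Adding $\|M_K-\Omega^*_K\|\le2\eta$ and using $\sin^2\{\pi/(4R)\}\le1/2$ gives the result. ∎

### A.6 Proof of Theorem 5.4

Since $p=cD^\ell$, the hypotheses imply that A3 eventually holds and that $\eta=o(\ell^{-2})$. In Theorem 5.3(ii), take $R=\lfloor\ell-\sqrt\ell\rfloor$. Then $cD^R/p\le D^{-\sqrt\ell}$. For large $\ell$, the third term of that bound is at most $202\,\ell^3\,3^{1-\sqrt\ell/2}=o(\ell^{-2})$. Thus $\mathcal R_+\le\{1+o(1)\}\pi^2/(16\ell^2)$, which matches Theorem 5.2. The bound in Theorem 5.1 is at most $\eta$, and hence is $o(\mathcal R_+)$.

If $\log c=o(\log p)$, then $\ell'=\log\{p/(cq)\}/\log D$ satisfies $\ell'/\ell\to1$. Theorem 5.3(i) with $R=\lfloor\ell'-\sqrt{\ell'}\rfloor$ gives the last claim. ∎
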